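# Tracking Time-varying Concepts from Positive Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the tracking of a time-varying concept from positive examples alone. We assume that the concept class is closed under intersection and has VC dimension at most $d$, and that the adversary does not see the instances. If consecutive concepts differ by at most $\gamma$, then in the worst case over such classes the sliding window needed for expected error rate $\epsilon$ has length
$$\exp\Big(\Theta\big(d^2\gamma/\epsilon^2+\ln(d/\epsilon)\big)\Big).$$
This holds for $K\sqrt{d\gamma}\le\epsilon\le 1/K$, where $K$ is an absolute constant. With negative examples, a window of length $O(d/\epsilon)$ is known to suffice. If instead the changes are arbitrary but occur at rate $\lambda\le 1/(4d)$, the optimal worst-case error rate is $\Theta(\sqrt{d\lambda})$, however many examples are stored, and a simple sliding window attains it.

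## 1 INTRODUCTION

Our aim is to determine what a learner loses when it must follow a changing concept without negative examples. A fault monitor, for instance, is trained on readings from normal operation, and what counts as normal shifts as the machine wears. A recommender sees the items that a user chose, and the user's tastes move on.

Kuh, Petsche and Rivest (1990) defined memory-based trackers, which form a hypothesis from a sliding window of recent examples. They singled out trackers that use only positive examples on classes closed under intersection. They cautioned that this closure property does not by itself ensure tracking, and suggested that handling old examples more carefully would allow faster change. They also considered two limits on the adversary: infrequent changes and small changes. We find how far positive-only trackers can be improved under each limit.

For a fixed concept from such a class, positive examples suffice (Natarajan, 1987), and $O(d/\epsilon)$ examples give error $\epsilon$ (Auer and Ortner, 2007; Darnstädt, 2015). For a concept that moves by $\gamma$ per step and is seen with both labels, the optimal error is $\Theta(\sqrt{d\gamma})$, and any $\epsilon$ of at least this order is reached with a window of length $O(d/\epsilon)$ (Helmbold and Long, 1994; Long, 1999). Later work on changing concepts also uses both labels (Bartlett et al., 2000; Hanneke et al., 2015; Ma et al., 2026). Work on positive examples keeps the target fixed (Shvaytser, 1990; Kivinen, 1995; Ben-David et al., 2026) or supplies unlabeled data (Denis, 1998; Hammoudeh and Lowd, 2020; Lee et al., 2026). The closest lower bounds we know are those of Kearns and Li (1993), who showed that positive-only learners can be much more sensitive to malicious noise. In our setting every label is correct when it is given.

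Section 2 fixes the model. Section 3 shows that for infrequent changes the simple sliding window is within a constant factor of optimal in the worst case. Section 4 contains the main lower bound: for small changes and $d\le w\le e^{d/6000}$, there is a class on which a window of length $w$ forces error $\Omega(\min\{1,d\sqrt{\gamma/\ln w}\})$. Section 5 gives a tracker showing that the resulting exponential window length is correct. Throughout, the adversary does not see the instances, and running time is unrestricted.

## 2 NOTATION & TERMINOLOGY

Concepts are subsets of an instance space $X$, which we take to be countable to avoid questions of measurability. We write $[n]=\{1,\dots,n\}$. Instances $x_1,x_2,\dots$ are drawn independently from a fixed unknown distribution $D$, and $c_t\in C$ is the concept active at time $t$.

A *positive-only tracker* observes $z_t=x_t$ if $x_t\in c_t$, and a blank otherwise. It then outputs a hypothesis $\hat c_t$, which may be any subset of $X$. It may use random bits, and it knows $C$ and the limit on the adversary. It has *window* $w$ if the only observations on which $\hat c_t$ depends are $z_{t-w+1},\dots,z_t$. Its *error rate* is
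$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T \mathbb E\,D(c_t\triangle\hat c_t).$$
Kuh et al. use a lower limit. We use the upper limit, so that a guarantee covers all large $T$.

All our adversaries are *benign*: they choose the concept sequence, possibly at random, independently of the instances and of the tracker's random bits. An adversary has *change rate* $\lambda$ if, almost surely, the times with $c_{t+1}\ne c_t$ have upper density at most $\lambda$. It has *drift* $\gamma>0$ if $D(c_t\triangle c_{t+1})\le\gamma$ always.

A class is *intersection-closed* if the intersection of any nonempty family of its concepts is a concept. The *closure* $\mathrm{cl}(Y)$ is the intersection of the concepts containing $Y$, or $X$ if there are none. The following facts are standard (see Helmbold et al., 1990).

**Observation 1.** *Let $C$ be intersection-closed with $\mathrm{VCdim}(C)\le d$, and let $c\in C$.*

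*(a) Every finite $Y\subseteq c$ has a subset of at most $d$ points with the same closure.*

*(b) The closure of the positive examples among $n$ independent examples of $c$ lies inside $c$, and has expected error at most $d/(n+1)$.*

*Proof.* Let $G\subseteq Y$ be minimal with $\mathrm{cl}(G)=\mathrm{cl}(Y)$. No point of $G$ lies in the closure of the others, so $\mathrm{cl}(G')\cap G=G'$ for all $G'\subseteq G$. Thus $G$ is shattered, which proves (a). By (a), among $n+1$ examples at most $d$ are positive and outside the closure of the other positive ones. Symmetry gives (b). ∎

## 3 TRACKING INFREQUENT CHANGES

The difficulty with positive examples is that a point seen rarely may be a light point that is always positive, or a heavy point that is almost always negative. Hiding a heavy negative point is a familiar device for fixed concepts (Shvaytser, 1990). A changing concept can hide one even in an intersection-closed class.

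**Theorem 1.** *Let $d\ge1$ and $0<\lambda\le 1/(4d)$, and consider benign adversaries with change rate $\lambda$.*

*(a) On any intersection-closed class of VC dimension at most $d$, the closure of the positive examples in a window of length $w=\lceil\sqrt{d/\lambda}\,\rceil$ has error rate at most $2\sqrt{d\lambda}$.*

*(b) On the class of sets of at most $d$ integers, every positive-only tracker, with any amount of memory, has error rate at least $\sqrt{d\lambda}/16$ for some distribution and adversary.*

*Proof.* (a) The times at which the window contains a change have upper density at most $(w-1)\lambda\le\sqrt{d\lambda}$. At other times, Observation 1 bounds the expected error by $d/(w+1)\le\sqrt{d\lambda}$.

(b) Let $k=\lceil2/\sqrt{d\lambda}\rceil$, so that $4\le k\le2.5/\sqrt{d\lambda}$. Take $k$ disjoint groups of $d$ points, and one further point $*$. We describe several *scenarios*, each consisting of a distribution and an adversary.

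In scenario 0, each group point has mass $a=1/(2kd)$ and $*$ has mass $1/2$. The concept cycles through the groups, staying at each for $\lceil2/\lambda\rceil$ steps.

For each group point $x$, scenario $x$ moves the mass of $*$ onto $x$. While the group of $x$ is active, $x$ is included in the concept independently at each step with probability $p=a/(a+1/2)\le1/(kd)$. Nothing else changes. By the law of large numbers, the change rate is at most $\lambda/2+2p/k\le\lambda$.

The observations have the same law in all scenarios, so $\pi_t(x)=\Pr(x\in\hat c_t)$ does not depend on the scenario. Let $G$ be the group active at time $t$. The expected error in scenario 0 is at least $a\sum_{x\in G}(1-\pi_t(x))$. In scenario $x\in G$ it is at least $(\pi_t(x)-p)/2$.

Hence the error in scenario 0, plus the average error over the other $kd$ scenarios, is at least $ad(1-p)\ge3/(8k)$ at every time. Some scenario therefore has error rate at least $3/(16k)\ge\sqrt{d\lambda}/16$. ∎

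In other words, no method of discarding old positive examples improves on the sliding window by more than a constant factor in the worst case. The loss is due to the missing labels. On the class in (b), a tracker that sees both labels and remembers the last label of each point makes at most $2d$ mistakes per change, so its error rate is $O(d\lambda)$.

## 4 TRACKING SMALL CHANGES

When the drift is small, a heavy point cannot switch on and off. The adversary can instead keep it negative forever, while making it appear to lie in the closure of the positive examples.

**Theorem 2.** *Let $2\le d\le w\le e^{d/6000}$ and $\gamma>0$. There is a finite intersection-closed class of VC dimension at most $d$ on which every positive-only tracker with window $w$ has error rate at least*
$$\min\left\{\frac18,\ \frac{d}{7000}\sqrt{\frac{\gamma}{\ln w}}\right\}$$
*for some distribution and some benign adversary with drift $\gamma$.*

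The concepts will be a grid with a few holes cut from it. The adversary replaces each hole before the tracker can identify it. The tracker then cannot tell random holes from holes that all cover one heavy column.

Set
$$N=w^{48},\qquad q=\left\lfloor\frac{d}{240\ln w}\right\rfloor .$$
The hypotheses give $w\ge4000$, $25\le q\le w$ and $q\ge d/(250\ln w)$. For functions on $[N]$, write $\langle f,g\rangle=\frac1N\sum_jf(j)g(j)$. Given sets $A_1,\dots,A_N\subseteq[N]$, let $u_i$ be the density of the uniform distribution on $\{j:i\in A_j\}$ with respect to the uniform distribution on $[N]$.

**Lemma 1.** *The sets $A_j$ can be chosen so that the following hold.*

*(a) $|A_j|\le2N/q$ for all $j$, and each $u_i$ is defined and at most $2q$.*

*(b) If $|g|\le B$, then $\frac1N\sum_i|\langle u_i-1,g\rangle|\le3BN^{-1/8}$.*

*(c) There are no $i_1,\dots,i_{d+1}$ and $j_1,\dots,j_{d+1}$ such that $i_s\in A_{j_s}$ for all $s$, and $i_s\notin A_{j_{s'}}$ for all $s<s'$.*

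Part (b) is the extraction property of random matrices, in the spirit of Chor and Goldreich (1988).

*Proof.* Put each $i$ in each $A_j$ independently with probability $1/q$. In a pattern of the kind excluded in (c), the $i_s$ are distinct and so are the $j_s$. Since $d/(2q)\ge2.5\ln N$, such a pattern exists with probability at most
$$N^{2(d+1)}(1-1/q)^{d(d+1)/2}\le N^{-(d+1)/2}.$$

Consider the sizes $|A_j|$, the number of sets containing each $i$, and the number containing each pair $i\ne i'$. Their means are $N/q$, $N/q$ and $N/q^2$. By Hoeffding's inequality, all are within $N^{2/3}$ of their means, except with probability $6N^2e^{-2N^{1/3}}$.

We may therefore fix sets that satisfy (c) and for which all these counts have relative error at most $\tau=N^{-1/4}$. This gives (a). For $i\neq i'$ it also gives
$$|\langle u_i-1,u_{i'}-1\rangle|=|\langle u_i,u_{i'}\rangle-1|\le4\tau,$$
while $\langle u_i-1,u_i-1\rangle\le2q$. Let $\sigma_i$ be the sign of $\langle u_i-1,g\rangle$. By Cauchy–Schwarz, the average in (b) is
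$$\Big\langle\frac1N\sum_i\sigma_i(u_i-1),\,g\Big\rangle\le B\sqrt{4\tau+2q/N}\le3BN^{-1/8}.\qquad∎$$

*Proof of Theorem 2.* Let
$$m=\min\Big\{\frac12,\ \frac q7\sqrt{\gamma\ln w}\Big\},\qquad L=\Big\lceil\frac{4m}{q\gamma}\Big\rceil .$$

**The class.** The instance space is the grid $[N]\times[L]$ together with a point $*$. We call $\{i\}\times[L]$ *column* $i$. A *hole* is a set $A_j\times[l]$ with $0\le l\le L$. A concept is the grid minus any union of holes, so the class is intersection-closed.

Suppose that $d+1$ points $(i_s,l_s)$, with $l_1\le\dots\le l_{d+1}$, were shattered. For each $s'$, some hole $A_{j_{s'}}\times[l]$ would contain point $s'$ and none of the others. For $s<s'$ we have $l_s\le l_{s'}\le l$, and hence $i_s\notin A_{j_{s'}}$. This contradicts Lemma 1(c). Since $*$ is in no concept, the VC dimension is at most $d$.

**The scenarios.** Divide time into phases of $L$ steps. Given indices $J_{-1},J_0,J_1,\dots$, the concept at step $l$ of phase $r$ is the grid minus
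$$(A_{J_r}\times[l])\ \cup\ (A_{J_{r-1}}\times[L])\ \cup\ (A_{J_{r-2}}\times[L-l]).$$
Thus each hole grows for one phase, is full for one phase, and shrinks for one phase.

In scenario 0, mass $m$ is spread uniformly over the grid and mass $1-m$ is placed on $*$. Call this distribution $D_0$. The $J_r$ are independent and uniform.

In scenario $i\in[N]$, the mass of $*$ is instead spread uniformly over column $i$. The $J_r$ are independent with density $u_i$.

In scenario $i$ the full hole always covers column $i$, so the extra mass is never positive. Given the indices, the observations therefore have the same law as under $D_0$. In every scenario, one step changes the concept only within two sets of the form $A_j\times\{l\}$, and never in the heavy column. So the drift is at most $4m/(qL)\le\gamma$.

**The scenarios look alike.** Fix a time $t$. Let $\theta_i$ be the total variation distance between the laws of the window in scenarios $0$ and $i$. We claim that $\frac1N\sum_i\theta_i\le1/8$.

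At most $w+2\le 3w$ indices affect the window. Change their laws from uniform to $u_i$ one at a time, in increasing order, always generating the observations with $D_0$. Consider the step that changes $J_r$, and condition on all other indices. Only the observations in phases $r,r+1,r+2$ depend on $J_r$, and they are independent of the remaining observations. Their law involves only $J_r$ and the four indices $J_{r\pm1},J_{r\pm2}$.

Fix these four indices. Let $P_j$ be the law of the observations in the three phases when $J_r=j$, and let $Q$ be their law when that hole is omitted. Adding the hole does not increase the probability of any nonblank observation. It multiplies the probability of a blank, which is at least $1/2$, by at most $1+4m/q$. Hence
$$g_z(j):=\frac{P_j(z)}{Q(z)}\le e^{12Lm/q}\le\exp\Big(\frac{48m^2}{q^2\gamma}+\frac{12m}{q}\Big)\le ew .$$
Changing the law of $J_r$ moves the law of the observations by total variation distance
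$$\frac12\sum_zQ(z)\,|\langle u_i-1,g_z\rangle| .$$
By Lemma 1(b), the average of this over $i$ is at most $\frac32ewN^{-1/8}$, for every value of the four indices.

At this step $J_{r+1}$ and $J_{r+2}$ are uniform. The law of $(J_{r-2},J_{r-1})$ may depend on $i$, but its density is at most $(2q)^2$. We may replace it by the uniform law at the cost of that factor, and then average over $i$. Summing over the steps gives
$$\frac1N\sum_i\theta_i\le3w\cdot4q^2\cdot\frac32ewN^{-1/8}\le\frac{18e}{w^2}\le\frac18 .$$

**The error.** Let $\pi_i$ be the expected fraction of column $i$ contained in $\hat c_t$ in scenario 0, and let $\bar\pi$ be the average of the $\pi_i$. The three holes have total mass at most $6m/q$. So the expected error in scenario 0 is at least $m(1-\bar\pi-6/q)$.

In scenario $i$, column $i$ is negative and has mass at least $1-m\ge m$. So the expected error there is at least $m(\pi_i-\theta_i)$.

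The error in scenario 0, plus the average error over the other scenarios, is therefore at least $m(1-6/q-1/8)\ge m/2$ at every time. Some scenario has error rate at least $m/4$. Substituting $q\ge d/(250\ln w)$ proves the theorem. ∎

## 5 TRACKING WITH A LONG WINDOW

Theorem 2 leaves open the possibility that the error keeps falling as $\ln w$ grows, even when the window is far longer than the time in which the concept can change completely. We show that it does.

**Theorem 3.** *There is an absolute constant $K$ with the following property. Let $C$ be intersection-closed with VC dimension at most $d$, where $d\geq1$, and let $K\sqrt{d\gamma}\le\epsilon\le1/K$. There is a positive-only tracker with window*
$$w\le(d/\epsilon)^K\exp(Kd^2\gamma/\epsilon^2)$$
*whose error rate is at most $\epsilon$ for every distribution and every benign adversary with drift $\gamma$.*

The tracker uses old examples to find points that have really been positive, and to measure $D$ on those points. It uses recent examples to locate the current concept among them.

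For the first task, we need to know what the closure would have been if the concept had stood still for $n$ steps. Simply using $n$ consecutive observations can give a bias of order $n^2\gamma$. The next lemma reduces this to order $n\gamma$ by combining subsamples with signed weights. Extrapolation by signed weights is an old idea (for example, Good and Toulmin, 1956). Here we apply it at all time scales at once.

**Lemma 2.** *Let $n=2^{I+1}-1$ with $I\geq 0$ an integer, and let $M$ be a power of two. Suppose that $n\gamma\le10^{-5}$ and $n^2\gamma\le10^{-5}M$. There are real weights $\omega_U$, indexed by the $n$-element sets $U\subseteq[2n]$, with $\sum_U|\omega_U|\le e^{6M}$ and the following property.*

*Let $\mu_0,\dots,\mu_{2n}$ be distributions on a countable set with $\|\mu_s-\mu_0\|_1\le4\gamma s$, and let $z_s\sim\mu_s$ be independent. Then for every symmetric function $f$ of $n$ arguments with values in $[0,1]$,*
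$$\Big|\,\mathbb E\sum_U\omega_Uf\big((z_s)_{s\in U}\big)-\mathbb E_{\mu_0^n}f\,\Big|\le2400\,n\gamma+3(3/4)^M .$$

*Proof.* For $0\le i\le I$, let $b_i=2^{I-i}$, so that $\sum_ib_i=n$. Cut $[2n]$ into consecutive blocks $B_I,B_{I-1},\dots,B_0$, in that order, with $|B_i|=2b_i$. Every $s\in B_i$ is less than $4b_i$. Hence $\delta_s=\mu_s-\mu_0$ satisfies $\|\delta_s\|_1\le\rho_i:=16\gamma b_i$.

**Reduction to a polynomial.** For a power series in $\eta_0,\dots,\eta_I$, define
$$\Big\|\sum_k\alpha_k\eta^k\Big\|=\sum_k|\alpha_k|\rho^k,$$
using multi-index notation. This norm is submultiplicative. Write $y_i=1+\eta_i$.

Let $P=\sum_ap_ay^a$ be homogeneous of degree $n$ in $y$, with degree at most $2b_i$ in $y_i$. Spread each coefficient $p_a$ equally over the sets $U$ with $|U\cap B_i|=a_i$ for all $i$. This defines weights with $\sum_U|\omega_U|=\sum_a|p_a|$. We claim that their bias is at most $\|P-1\|$.

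For $V\subseteq[2n]$ with $|V|\le n$, let $f[V]$ be the integral of $f$ against the product of the $\delta_s$, $s\in V$, and $n-|V|$ copies of $\mu_0$. By symmetry, the order of the factors does not matter. Expanding the product measure gives
$$\mathbb E\sum_U\omega_Uf\big((z_s)_{s\in U}\big)=\sum_Vf[V]\sum_{U\supseteq V}\omega_U .$$
If $|V\cap B_i|=k_i$ for all $i$, then $|f[V]|\le\rho^k$ and
$$\sum_{U\supseteq V}\omega_U=\frac{\sum_ap_a\prod_i\binom{a_i}{k_i}}{\prod_i\binom{2b_i}{k_i}} .$$
The numerator is the coefficient of $\eta^k$ in $P$, and the denominator is the number of such sets $V$. Since $f[\emptyset]=\mathbb E_{\mu_0^n}f\in[0,1]$, the claim follows.

**The polynomial.** For $1\le i\le I$, put
$$T_i=\min\{b_i,M\},\qquad g_i=\frac{b_i}{T_i},\qquad N_i=\frac1{g_i}\sum_{j<i}b_j,\qquad v_i=\Big(\frac{y_i}{y_{i-1}}\Big)^{g_i}.$$
The numbers $g_i$ and $N_i$ are integers. Comparing exponents shows that
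$$y_I^n=y^b\prod_{i=1}^Iv_i^{N_i}=\sum_kE_k,\qquad\text{where}\quad E_k=y^b\prod_{i=1}^I\binom{N_i}{k_i}(v_i-1)^{k_i}.$$
Let $P_1$ be the sum of the $E_k$ with $k_i\le T_i$ for all $i$. Let $P$ be the sum of those that also satisfy $\sum_i ik_i\le M$.

In each monomial of $P$, the factor $v_i$ raises the exponent of $y_i$ by at most $b_i$, and $v_{i+1}$ lowers it by at most $b_{i+1}$. The exponent therefore lies in $[0,2b_i]$, and $P$ has the required form.

The coefficients of $E_k$ in $y$ have absolute sum at most $\prod_i(2N_i)^{k_i}/k_i!$, and $N_i\le2^{i+1}M$. Multiplying each retained term by $4^{M-\sum ik_i}\ge1$ and summing over all $k$ gives
$$\sum_a|p_a|\le4^M\exp\Big(\sum_{i\ge1}2N_i4^{-i}\Big)\le4^Me^{4M}\le e^{6M}.$$

**The bias.** Since $\rho_i\le1/2$, we have $\|y_i^{\pm1}-1\|\le2\rho_i$. Also,
$$1+\|FG-1\|\le(1+\|F-1\|)(1+\|G-1\|).$$
So for all integer exponents $a_i$,
$$\|y^a\|\le1+\|y^a-1\|\le\exp\Big(2\sum_i|a_i|\rho_i\Big).\tag{1}$$

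Let $\kappa_i=12n\rho_i=192n\gamma b_i\le192n^2\gamma\,2^{-i}$. If $T_i=b_i$, then $\kappa_i/T_i=192n\gamma\le0.002$. If $T_i=M$, then $\kappa_i/T_i\le0.002\cdot2^{-i}$.

In particular $6g_i\rho_i\le\kappa_i/T_i\le1$. As $\rho_{i-1}=2\rho_i$, inequality (1) gives $\|v_i-1\|\le e^{6g_i\rho_i}-1\le12g_i\rho_i$. Using $N_ig_i\le n$, we obtain
$$\Big\|\binom{N_i}{j}(v_i-1)^j\Big\|\le\frac{\kappa_i^j}{j!},\qquad\|v_i^{-N_i}\|\le e^{\kappa_i}.\tag{2}$$

Let $R_i=v_i^{-N_i}\sum_{j>T_i}\binom{N_i}j(v_i-1)^j$, so that $P_1=y_I^n\prod_i(1-R_i)$. By (2),
$$\|R_i\|\le e^{2\kappa_i}\frac{\kappa_i^{T_i}}{T_i!}\le\Big(\frac{3\kappa_i}{T_i}\Big)^{T_i}.$$
The terms with $T_i=b_i$ are distinct positive powers of $576n\gamma$, and sum to at most $1152n\gamma$. The others sum to at most $2^{-M}$. Applying (1) to $y_I^n$, we get
$$\|P_1-1\|\le\exp(1184n\gamma+2^{-M})-1\le2368n\gamma+2\cdot2^{-M}.$$

Finally, every term of $P_1-P$ has $\sum_iik_i>M$. Multiply it by $(3/2)^{\sum ik_i-M}\ge1$, and use (1) and (2):
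$$\|P_1-P\|\le e^{32n^2\gamma}\,(2/3)^M\exp\Big(\sum_{i\ge1}(3/2)^i\kappa_i\Big)\le(2/3)^Me^{608n^2\gamma}\le(3/4)^M .$$
Adding the last two bounds proves the lemma. ∎

For the second task, we need to know that a concept which covers most positive examples also covers most of the target. The next lemma is a variant of the logarithm-free bounds for closures (Auer and Ortner, 2007; Darnstädt, 2015). Its proof uses the sampling method of Clarkson and Shor (1989).

**Lemma 3.** *Let $C$ be as in Theorem 3, let $c\in C$, and let $x_1,\dots,x_n$ be independent draws from $D$. There is a random variable $Z$ with $\mathbb EZ\le12d$ such that, for all $F\in C\cup\{X\}$,*
$$nD(c\setminus F)\le6\,|\{s:x_s\in c\setminus F\}|+Z .$$

*Proof.* Color the indices red, blue or white, independently, with probabilities $\frac14,\frac14,\frac12$. Let $R$ be the set of red indices and $V$ the set of nonwhite indices. For an index set $U$, let $e(U)$ be the error of the closure of $\{x_s:s\in U\}\cap c$. Define
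$$Z=8\ln\mathbb E\big[e^{ne(V)/8}\mid x_1,\dots,x_n\big].$$
If $k$ of the $x_s$ lie in $c\setminus F$, then with probability $2^{-k}$ all of them are white. In that case $e(V)\ge D(c\setminus F)$. Thus $Z\ge nD(c\setminus F)-8k\ln2$, which gives the inequality.

Let $\mathcal E$ be the event that every blue point in $c$ lies in the closure of the red points in $c$. On this event $e(V)=e(R)$. Given the points and $V$, Observation 1(a) shows that $\mathcal E$ has probability at least $2^{-d}$. Given $R$ and the red points, it has probability $(1-e(R)/3)^{n-|R|}$. Therefore
$$\mathbb E\,e^{ne(V)/8}\le2^d\,\mathbb E\Big[e^{ne(R)/8}\big(1-e(R)/3\big)^{n-|R|}\Big].$$
The quantity in brackets is at most $1$ if $|R|\le n/2$. Otherwise it is at most $e^{n/8}$, and by Hoeffding's inequality this case has probability at most $e^{-n/8}$. Jensen's inequality now gives $\mathbb EZ\le8(d+1)\ln2\le12d$. ∎

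*Proof of Theorem 3.* After rescaling $\epsilon$, it suffices to achieve error rate $O(\epsilon)$ when $\sqrt{d\gamma}\le\epsilon\le10^{-8}$. All implied constants are absolute. Our bounds are uniform over concept sequences, so we may condition on the sequence.

Choose $n=2^{I+1}-1$ with $d/\epsilon\le n\le4d/\epsilon$. Then $n\gamma\le4\epsilon$. Let $M$ be the least power of two that is at least $\max\{10^5n^2\gamma,\ 4\ln(1/\epsilon)\}$. Put
$$H=e^{12M},\qquad r=\lceil H^2nd/\epsilon^4\rceil,\qquad w=5nr+1 .$$
Then $\ln w=O(d^2\gamma/\epsilon^2+\ln(d/\epsilon))$, as required. Lemma 2 applies, with bias at most $\xi:=10^4\epsilon$. Note that $\xi\le1/4$ and $\xi^2\le\epsilon$.

**Scores.** For $x\in X$, let $f_x$ indicate whether $x$ lies in the closure of its nonblank arguments. For a time $a$, let $\varphi_a(x)$ be the mean of $f_x$ on $n$ independent observations of $c_a$.

The laws of $z_a$ and $z_{a+s}$ differ by at most $2\gamma s$ in $\ell_1$. We may therefore apply Lemma 2 to $z_{a+1},z_{a+3},\dots,z_{a+4n-1}$, and separately to $z_{a+2},z_{a+4},\dots,z_{a+4n}$. This gives two independent estimates of $\varphi_a(x)$, each with bias at most $\xi$. Let the *score* $\psi_a(x)$ be their product. It does not depend on $z_a$, and $|\psi_a(x)|\le H$.

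Let $G_a=\{x:\varphi_a(x)\ge1/2\}$. By Observation 1(b), $\varphi_a$ vanishes outside $c_a$, and $D(c_a\setminus G_a)\le2\epsilon$. Since $\mathbb E\psi_a(x)$ is a product of two numbers within $\xi$ of $\varphi_a(x)\geq0$,
$$\begin{aligned}
\mathbb E\psi_a(x)&\ge-\xi^2&&\text{for all }x,\\
\mathbb E\psi_a(x)&\ge1/16&&\text{for }x\in G_a,\\
|\mathbb E\psi_a(x)|&\le\xi^2&&\text{for }x\notin c_a.
\end{aligned}\tag{3}$$

**The tracker.** For $t<w$, output the empty set. For $t\ge w$, call the times $a_j=t-5nj$, for $j\in[r]$, the *anchors* of $t$. The intervals $[a_j,a_j+4n]$ are disjoint from one another and from the last $n$ steps. The tracker proceeds as follows.

1. Form $\Psi(x)=\frac1r\sum_j\psi_{a_j}(x)$ and $S=\{x:\Psi(x)\ge\epsilon\}$.

2. Let $\mathcal F$ consist of the closures of all sets of at most $d$ positive examples from the last $n$ steps. For $F\in\mathcal F$, let $\mathrm{miss}(F)$ count the positive examples from those steps that lie outside $F$.

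3. Estimate $D(F\cap S)$ by
$$\hat D(F)=\frac1r\sum_{j:\ z_{a_j}\in F\cap S}\frac{\psi_{a_j}(z_{a_j})}{\Psi(z_{a_j})}.$$

4. Choose $\hat F\in\mathcal F$ to minimize $\hat D(F)+12\,\mathrm{miss}(F)/n$, and output $\hat c_t=\hat F\cap S$.

Step 4 is the usual rule for learning from positive and unlabeled data (Liu et al., 2002). Step 3 takes the place of the unlabeled data.

**The estimates are accurate.** Let $\Delta=\max_{F\in\mathcal F}|\hat D(F)-D(F\cap S)|$. Condition on all observations other than those at the anchors. This fixes the scores, $S$ and $\mathcal F$. The conditional mean of $\hat D(F)$ is
$$D(F\cap S)-\sum_{x\in F\cap S}D(x)\frac{W(x)}{\Psi(x)},\qquad\text{where}\quad W(x)=\frac1r\sum_{j:\ x\notin c_{a_j}}\psi_{a_j}(x).$$
For every $F$, the subtracted sum has absolute value at most $\epsilon^{-1}\sum_xD(x)|W(x)|$. By (3) and the independence of the scores, $\mathbb E|W(x)|\le\xi^2+H/\sqrt r=O(\epsilon^2)$. So this term contributes $O(\epsilon)$.

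Under the conditioning, $\hat D(F)$ is an average of $r$ independent variables bounded in absolute value by $H/\epsilon$, and $|\mathcal F|\le(n+1)^d$. By Hoeffding's maximal inequality, the expected largest deviation from the conditional means is at most
$$(H/\epsilon)\sqrt{2\ln(2|\mathcal F|)/r}\le2\epsilon .$$
Hence $\mathbb E\Delta=O(\epsilon)$.

**The set $S$ covers the concept at most times.** Fix $x$. If at least $48\epsilon r$ anchors of $t$ have $x\in G_{a_j}$, then (3) gives $\mathbb E\Psi(x)\ge3\epsilon-\xi^2\ge2\epsilon$. By Chebyshev's inequality, $\Pr(x\notin S)\le H^2/(r\epsilon^2)\le\epsilon$.

Call $t$ *rare for $x$* if $x\in G_t$ and fewer than $48\epsilon r$ of its anchors have $x\in G_{a_j}$. Then
$$\Pr(x\in c_t\setminus S)\le\mathbf 1[x\in c_t\setminus G_t]+\mathbf 1[t\text{ is rare for }x]+\epsilon .$$
Among any $r$ consecutive terms of an arithmetic progression with step $5n$, at most $48\epsilon r+1$ are rare for $x$. This is because all earlier rare terms are anchors of the last one. The fraction of rare times up to $T$ is thus at most $49\epsilon+o(1)$, uniformly in $x$ and in the concept sequence. Summing over $x$ with weights $D(x)$ shows that the long-run average of $\mathbb ED(c_t\setminus S)$ is at most $52\epsilon$.

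**The error.** Write $c=c_t$. Let $Y$ count the times $s$ among the last $n$ for which $x_s\in c_s\triangle c$. Then $\mathbb EY/n\le n\gamma\le4\epsilon$.

Let $F^*$ be the closure of those positive examples from the last $n$ steps that lie in $c$. Then $F^*\subseteq c$ and $\mathrm{miss}(F^*)\le Y$. By Observation 1(a), $F^*\in\mathcal F$.

At most $\mathrm{miss}(\hat F)+Y$ of the last $n$ instances lie in $c\setminus\hat F$. Using Lemma 3 and then the choice of $\hat F$,
$$\begin{aligned}
D(\hat c_t\triangle c)&=D(\hat c_t)-D(c)+2D(c\setminus\hat c_t)\\
&\le\hat D(\hat F)+\Delta-D(c)+\frac{12\,\mathrm{miss}(\hat F)+12Y+2Z}{n}+2D(c\setminus S)\\
&\le D(F^*\cap S)-D(c)+2\Delta+\frac{24Y+2Z}{n}+2D(c\setminus S).
\end{aligned}$$
The first difference is at most $0$. Each remaining term has long-run average expectation $O(\epsilon)$. ∎

We can now determine the window length. Let $w^*(d,\gamma,\epsilon)$ be the least $w$ such that every intersection-closed class of VC dimension at most $d$ has a positive-only tracker with window $w$ and error rate at most $\epsilon$, for all distributions and all benign adversaries with drift $\gamma$.

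**Corollary 1.** *There is an absolute constant $K$ such that, for $d\ge1$ and $K\sqrt{d\gamma}\le\epsilon\le1/K$,*
$$\ln w^*(d,\gamma,\epsilon)=\Theta\Big(\frac{d^2\gamma}{\epsilon^2}+\ln\frac d\epsilon\Big).$$

*Proof.* The upper bound is Theorem 3. For the lower bound, take $K\ge121$ and write $w=w^*$.

First consider the class of all subsets of $d$ points. Give each point mass $8\epsilon/d$, and put the remaining mass on a point that lies in no concept. Let the target be a fixed, uniformly random subset. A point not drawn during the window is misclassified with probability $1/2$. Hence $\epsilon\ge4\epsilon(1-8\epsilon w/d)$, so $w\ge d/(11\epsilon)$. This gives $w\ge 11d$ and $\ln w\ge\frac12\ln(d/\epsilon)$.

If $\ln w>d/6000$, then $\ln w\ge d^2\gamma/(6000\epsilon^2)$, because $\epsilon^2\ge d\gamma$. Otherwise $d\geq2$ and Theorem 2 applies. Since $\epsilon<1/8$, it gives $\ln w\ge d^2\gamma/(7000\epsilon)^2$. ∎

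## 6 CONCLUSIONS AND FURTHER RESEARCH

In an intersection-closed class, negative examples can be dropped at only a constant-factor cost in worst-case sample size, as long as the concept is fixed. Once it changes, the cost is large, and it depends on the kind of change.

For infrequent changes, no amount of memory makes up the loss. The simple sliding window already has the best worst-case order of error.

For small changes by a benign adversary, memory does make up the loss, at an exponential price. Take $\epsilon$ to be a small constant and $\gamma=\epsilon^2/(K^2d)$. A tracker that sees both labels needs a window of length $O(d)$, while in the worst case a positive-only tracker needs $e^{\Theta(d)}$. Corollary 1 gives the trade-off for all errors from a constant multiple of $\sqrt{d\gamma}$ up to a small constant.

Several questions remain. The lower bounds apply all the more to malicious adversaries, but the cancellation in Lemma 2 needs independent observations, and we do not know whether Theorem 3 extends to that case. The class in Theorem 2 is built at random and depends on $d$, $w$ and $\gamma$, and our constants make the theorem informative only for large $d$. Familiar classes such as boxes may allow much shorter windows. It would be useful to identify the property of a class that decides this.
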